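# Scheduling Experience Replay: The Price of Myopia

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of an experience, or expected value of backup (EVB), is the immediate gain from replaying it. It has been proposed as the ideal priority for experience replay, but it ignores the later backups that a replay makes possible. We determine the worst-case cost of this myopia for tabular agents with pessimistic initialization. In Q-learning, greedy replay by EVB collects a $1-\varepsilon$ fraction of the value of the best $k$-backup schedule within $k^2\ln(1/\varepsilon)$ backups, regardless of the numbers of states and actions and of the horizon. The exponent is optimal among all efficient replay rules: unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time scheduler collects a constant fraction with $k^{2-\delta}$ backups. In maximum-entropy RL the greedy rule is no longer optimal, and its exponent is exactly three. We give a polynomial-time scheduler that replays actions in inverse proportion to their on-policy rank and restores the optimal exponent two. Prioritization by the temporal-difference error has no guarantee of this kind in either setting.

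## 1 Introduction

An animal at rest has time to replay only a few of its memories, and what it learns depends on their order. The normative theory of Mattar and Daw (2018) explains hippocampal replay by a greedy rule: retrieve the memory whose backup is worth the most right now. A backup can also be useful because it prepares later ones, so the rule need not use a replay budget well.

Reinforcement learning (RL) algorithms face the same problem. Prioritized sweeping (Moore and Atkeson, 1993) and prioritized experience replay (Schaul et al., 2016) order backups by the size of the temporal-difference error, $|\mathrm{TD}|$. Prioritized sweeping converges (Li and Littman, 2008), and a variant reduces to Dijkstra's algorithm on deterministic shortest-path problems (McMahan and Gordon, 2005). Li, Lu and Miao (2021) defined EVB for Q-learning and soft Q-learning. They bounded it by $|\mathrm{TD}|$ and by a policy-weighted $|\mathrm{TD}|$ respectively, and suggested from an example that EVB is an optimal priority. Their theorems concern one backup. In metareasoning, myopic rules are known to be suboptimal (Hay et al., 2012) and several exact problems are NP-hard (Conitzer and Sandholm, 2003). These results leave open how far replay by value is from the best schedule, and whether any efficient rule comes closer.

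We answer both questions. The table gives the worst-case number of backups needed to collect a constant fraction of the value of the best $k$ backups.

| Replay rule | Q-learning | Soft Q-learning |
|---|---|---|
| Greedy by TD error | unbounded for fixed $k$ | unbounded for fixed $k$ |
| Greedy by EVB | $\Theta(k^2)$ | $\Theta(k^3)$ |
| Best polynomial-time scheduler | exponent $2$ | exponent $2$ |

The lower bounds in the last row assume $\mathrm{FPT}\ne\mathrm{W}[1]$, which follows from the Exponential Time Hypothesis. They hold even though the scheduler knows the whole model and can compute the optimal value function.

The situation in Q-learning resembles that of submodular maximization, where the greedy guarantee of Nemhauser et al. (1978) is matched by the hardness result of Feige (1998). We borrow the recursion on the remaining gap from the former, although the value of a schedule is not submodular.

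The closest hardness results concern minimum satisfying assignments of monotone circuits. They give almost-polynomial NP-hardness (Dinur and Safra, 2004), polynomial gaps under an average-case conjecture (Charikar et al., 2016; see Chlamtáč et al., 2023), and parameterized inapproximability (Marx, 2013; Guruswami et al., 2026). Marx also uses hashing to force consistency. Since backups average over outcomes, we need more than a Boolean gap: every small set of states must be *left with noticeable probability*. Our construction combines fingerprints, as in memory checking (Blum et al., 1994), with the lossless expanders of Guruswami, Umans and Vadhan (2009).

## 2 Motivation

### 2.1 Q-learning and Experience Replay

Consider a Markov decision process (MDP) with $S$ states, at most $A$ actions per state, discount $\gamma<1$ and horizon $H=1/(1-\gamma)$. Transition probabilities may sum to less than one, and the remainder terminates the episode. An *experience* is a pair $e=(s,a)$ together with its stored outcomes. Its *backup* adds to $Q(s,a)$ the error

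$$\mathrm{TD}(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-Q(s,a).$$

In Q-learning, $V(s)=\max_aQ(s,a)$. In soft Q-learning with temperature $\beta$ (Haarnoja et al., 2017), $V(s)=\beta\ln\sum_ae^{Q(s,a)/\beta}$ and the policy is $\pi(a|s)=e^{(Q(s,a)-V(s))/\beta}$. For a deterministic transition, a backup is ordinary replay with step size one.

Throughout, the initial table $Q_0$ is *pessimistic*, meaning that all its TD errors are nonnegative. The zero table is pessimistic when rewards are nonnegative. Any table becomes pessimistic, with the same policy, after a large enough constant is subtracted.

Backups preserve the entrywise order of tables. Hence a pessimistic table stays pessimistic, only increases, and stays below the optimal table $Q^*$. Iterating the evaluation operator of the current policy shows that $V$ is a lower bound on that policy's true return, augmented by entropy in the soft case.

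### 2.2 Value of a Replay Schedule

Following Li, Lu and Miao (2021), the value of $e=(s,a)$ is $\mathrm{EVB}(e)=V_{\rm new}(s)-V_{\rm old}(s)$. A *schedule* $\sigma$ is a sequence of backups, with repetitions allowed. Its value is the sum of the values of its backups:

$$G(\sigma)=\sum_s\big(V_\sigma(s)-V_0(s)\big).$$

Thus $G/S$ is the increase in certified return from a uniformly random start.

Let $\mathrm{OPT}_k$ be the largest value of a schedule with at most $k$ backups. *Greedy replay* by a priority always backs up an experience of highest current priority, and $G_t$ denotes the value of its first $t$ backups. A *polynomial-time scheduler* is a deterministic algorithm that receives the MDP, $Q_0$ and $k$, and outputs a schedule in time polynomial in the input size and $k$.

### 2.3 A Motivating Example

In the linear grid-world of Li, Lu and Miao (2021), EVB needs $N$ backups and uniform replay needs $4N^2$. A small change removes the optimality of EVB.

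Take a chain of $k$ states with one action each and reward $1$ per step. Set $\gamma=1-1/k$ and $Q_0=0$. Add many isolated states whose only action pays $2$ and terminates. Replaying the chain backwards gives

$$\mathrm{OPT}_k\ge\sum_{i\le k}\sum_{l<i}\gamma^l\ge \frac{k^2}{2e}.$$

Greedy replay prefers the isolated states, so $G_t=2t$. It therefore needs $\Omega(k^2)$ backups to compete with $k$.

## 3 Upper and Lower Bounds for Replay in Q-Learning

The example above is the worst case.

**Theorem 3.1.** *In Q-learning, greedy replay by EVB satisfies, for all $k\ge1$ and $t\ge0$,*

$$G_t\ge\big(1-e^{-t/C_k}\big)\mathrm{OPT}_k,\qquad C_k=\min\{k,S\}\min\{k,H\}\le k^2 .$$

*Moreover, let $E_0=\|V^*-V_0\|_\infty>2\varepsilon>0$. If some $k$ backups reduce this error to $\varepsilon$, then greedy replay reduces it to $2\varepsilon$ within $\lceil 2Sk\ln(SE_0/\varepsilon)\rceil$ backups.*

*Proof.* Let $Q$ be the table after $t$ greedy backups, and let $\eta$ be its largest EVB. Run any schedule from $Q$, and let $d_j$ be the largest increase of a state value after $j$ backups.

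Fix $s$, and let $B$ be the set of its actions backed up by then. Their entries are at most $Q+\mathrm{TD}+\gamma d_{j-1}$, and the other entries at $s$ are unchanged. Let $V^B(s)$ be the value obtained by adding TD to the entries of $Q$ in $B$. Then

$$V^B(s)-V(s)\le\eta, \tag{1}$$

because the maximum is attained by a single action. Hence $d_j\le\eta+\gamma d_{j-1}$, and $d_k\le\eta\min\{k,H\}$.

An optimal $k$-backup schedule ends at least as high when started from $Q$ as from $Q_0$. It changes at most $\min\{k,S\}$ state values. For this schedule,

$$\mathrm{OPT}_k-G_t\le\min\{k,S\}\,d_k\le C_k\eta . \tag{2}$$

The next greedy backup gains $\eta$. It thus shrinks a positive gap by at least the factor $1-1/C_k$, which proves the first claim.

For the second claim, suppose the current error is $E>2\varepsilon$. The given schedule, run from $Q$, raises some state by at least $E/2$. So $\eta\ge E/(2k)\ge\Psi/(2Sk)$, where $\Psi=\sum_s(V^*(s)-V(s))$. Each greedy backup therefore shrinks $\Psi$ by the factor $1-1/(2Sk)$. Since $E\le\Psi\le SE_0$, the claim follows. $\square$

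The greedy rule does not use $k$, so it meets these bounds for every $k$ at once. The next theorem shows that no efficient lookahead improves their exponents.

**Theorem 3.2.** *Fix $\delta\in(0,1)$. Consider Q-learning from $Q_0=0$ on MDPs with $H=S$, all rewards equal to $1$, at most two actions per state, and at most two equally likely outcomes per action. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time algorithm distinguishes the following cases.*

- *(Yes) Some schedule of at most $S^{1+\delta}$ backups achieves $\|V^*-V\|_\infty\le1/S$ and $G\ge S^2/2$.*
- *(No) Every schedule of at most $S^{2-\delta}$ backups leaves $V(s)\le S^{1-\delta/2}$ at every state.*

*Proof.* See Appendix A.1. $\square$

**Corollary 3.3.** *Fix $\delta,c\in(0,1)$. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial-time scheduler has either of the following guarantees.*

1. *It collects $c\cdot\mathrm{OPT}_k$ with at most $k^{2-\delta}$ backups.*
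2. *Given $\varepsilon$, it reaches error $2\varepsilon$ with at most $S^{1-\delta}k$ backups whenever $k$ backups can reach error $\varepsilon$.*

*Proof.* Apply Theorem 3.2 with $\delta/3$, and put $k=\lfloor S^{1+\delta/3}\rfloor$. On a Yes instance, either scheduler outputs at most $S^{2-\delta/3}$ backups of value $\Omega(S^2)$. On a large No instance there is no such schedule. Simulating the output distinguishes the cases. $\square$

On these MDPs, uniform replay reaches error $1/S$ in $O(S^2\log^2S)$ expected backups, since the error contracts by $\gamma$ each time all experiences have been replayed. The Yes instances thus offer essentially the speed-up of the linear grid-world, from quadratic to linear. In the worst case, no efficient rule obtains more than a factor $S^\delta$ of it, up to logarithms.

## 4 Extension to Maximum-Entropy RL

### 4.1 Greedy Priorities in Soft Q-Learning

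Li, Lu and Miao (2021, Theorem 4.1) proved that in soft Q-learning

$$|\mathrm{EVB}(s,a)|\le\max\{\pi_{\rm old}(a|s),\pi_{\rm new}(a|s)\}\,|\mathrm{TD}(s,a)|.$$

They used the right-hand side as a priority, called VER. We show that its policy factor gives a guarantee that $|\mathrm{TD}|$ lacks, and that both EVB and VER lose one more power of $k$.

**Theorem 4.1.** *In soft Q-learning, put $C'_k=C_k\min\{k,A\}\le k^3$.*

1. *Greedy replay by EVB satisfies $G_t\ge(1-e^{-t/C'_k})\mathrm{OPT}_k$.*
2. *Greedy replay by VER satisfies the same bound with $C'_k$ multiplied by $1+\|Q^*-Q_0\|_\infty/\beta$.*
3. *For every $k\ge3$ and $t$, there is a deterministic instance with $\mathrm{OPT}_{3k}\ge k/6$ on which both rules have $G_t=2t/k^2$.*
4. *For every $k$ and $t$, there is a deterministic instance with $\mathrm{OPT}_k\ge k$ on which greedy replay by $|\mathrm{TD}|$ has $G_t\le2$. This also holds in Q-learning.*

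*Proof.* See Appendix A.2. $\square$

### 4.2 A Scheduler with the Optimal Exponent

The extra power arises because a soft value adds up small gains from many unlikely actions. A likely action that returns to the same state can then collect their sum repeatedly. No single EVB reveals this opportunity.

We exploit it with the following block of backups. At each state, list the actions as $a_1,a_2,\dots$ by nonincreasing probability under the policy at the start of the block. For a set $Y$ of states and an integer $m$, the block $\mathcal B(Y,m)$ has two phases.

1. At each $s\in Y$, back up the $m$ actions whose EVB was largest at the start of the block, or all actions if there are fewer.
2. For rounds $t=1,\dots,m$, at each $s\in Y$, back up every action $a_r$ whose rank $r$ divides $t$.

The block has at most $|Y|\,m(2+\ln m)$ backups. Inverse-rank frequencies appear in Schaul et al. (2016) for TD errors, and on-policy weighting appears in Sinha et al. (2020). Our scheduler chooses $Y$ and $m$ by submodular minimization.

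**Theorem 4.2.** *For soft Q-learning there is a scheduler that, given $k$ and $\varepsilon\in(0,1/2]$, collects $(1-\varepsilon)\mathrm{OPT}_k$ with*

$$O\big(k^2\log^2(2k)\log(1/\varepsilon)\big)$$

*backups. The implied constant is absolute. The scheduler uses $\mathrm{poly}(S,A,k,\log(1/\varepsilon))$ arithmetic operations, including $\exp$ and $\ln$. Conversely, part 1 of Corollary 3.3 also holds for soft Q-learning.*

*Proof.* See Appendix A.3. $\square$

## 5 Discussion

The value of experience is an optimal priority for Q-learning in a precise sense. It can be quadratically slower than the best schedule, but no efficient rule has a smaller worst-case exponent. In maximum-entropy RL, myopia has an avoidable cost. On-policyness removes it when it sets how often an action is replayed, in addition to weighting that action's error.

Our model is tabular and uses full backups from a pessimistic table. It counts backups rather than the work of choosing them, and it measures certified value summed over states. We make no claim about optimistic initialization or function approximation, and the hardness construction needs stochastic transitions. Our EVB also omits the state-visitation factor of Mattar and Daw (2018). However, the No case of Theorem 3.2 bounds every state, so raising the value of a single start state is equally hard.

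## A Appendix

### A.1 Proof of Theorem 3.2

We reduce from $\kappa$-Clique, which is W[1]-complete (Downey and Fellows, 1995). The agent repeatedly lists the vertices of a purported clique, and the environment keeps only a fingerprint of the list. An honest agent visits few states. If there is no clique, the agent must keep changing its list, and this forces it to use many fingerprints.

**Parameters.** Fix an integer $J\ge4$, large in terms of $\delta$. Let $\kappa\ge3$. By adding isolated vertices, assume that the graph has $n=2^b$ vertices, that $\kappa\le\log_2b$, and that $n$ is large in terms of $J$. An algorithm polynomial in this $n$ is a fixed-parameter algorithm for Clique. Constants in asymptotic notation may depend on $J$.

We use the following theorem of Guruswami, Umans and Vadhan (2009).

> For each constant $\alpha>0$, all $K_0\le N_0$ and all $\epsilon>0$, there is an explicit map $\Gamma:[N_0]\times[D]\to[M]$ such that $|\Gamma(Z\times[D])|\ge(1-\epsilon)D|Z|$ whenever $|Z|\le K_0$. Here $D=O((\log N_0\log K_0)/\epsilon)^{1+1/\alpha}$ is a power of two, and $M\le D^2K_0^{1+\alpha}$.

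Let $\Sigma=\{0,\dots,n^J-1\}$, $K=n^{J-3}$ and $\epsilon=b^{-3}$. Apply the theorem to the domain $\Sigma\times[n]$, with $K_0=Kn$ and $\alpha=1/J$. Then $D=b^{O(1)}$ and $M\le D^2n^{J-1}\le n^J$. We obtain a map $\Gamma:\Sigma\times[n]\times[D]\to\Sigma$, and $D^\kappa=n^{o(1)}$.

For seeds $w\in[D]^\kappa$ and a list $x\in[n]^\kappa$, put

$$y_0=0,\qquad y_i=\Gamma(y_{i-1},x_i,w_i),\qquad F(w,x)=y_\kappa .$$

We call $F(w,x)$ the *fingerprint*.

**An epoch.** An epoch consists of passes $r=0,\dots,b^2$, each with $\kappa$ steps. In step $i$ of pass $r$, the agent names a vertex $X^r_i$. Only afterwards does the environment draw a uniform seed $W^r_i$.

Two running registers compute $F(W^r,X^r)$ and, for $r\ge1$, $F(W^{r-1},X^r)$. In pass $0$ the second register stays at $0$. A third register stores the previous fingerprint. At the end of the pass the environment checks that:

- $F(W^{r-1},X^r)=F(W^{r-1},X^{r-1})$, if $r\ge1$;
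- $X^r_i$ and $X^r_j$ are adjacent, where $\{i,j\}$ cycles through all pairs as $r$ increases.

The environment remembers only these two vertices and the current one, and only the seeds of the last two passes. A failed check terminates the episode.

Let $N=(b^2+1)\kappa$, and choose a power of two $p\in[1/(4N),1/(2N)]$. After each step, the epoch stops with probability $p$ and outputs one of the two running registers, chosen by a fair coin. An epoch that completes all its passes outputs $0$.

**The MDP.** A *play* starts at a root $s_0$ and runs $J$ epochs, appending their outputs to a tape. It then reaches a *leaf*, a state identified by its tape in $\Sigma^J$. The leaf's only action returns to $s_0$.

Vertices are named one bit at a time, and all randomness comes from fair coins. This gives at most two actions and two outcomes. A play has at most $L=b^{O(1)}$ transitions. The transition graph is acyclic apart from the edges into $s_0$.

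A state other than a leaf holds at most $J-1$ tape entries, three registers, three vertices, and further data with $n^{o(1)}$ possible values. So there are at most $n^{J^2+2J+4}$ states. Add states whose only action leads to $s_0$ until the total is

$$S=n^{J^2+2J+5}.$$

Set all rewards to $1$ and $\gamma=1-1/S$. The construction takes time polynomial in $n$.

**Yes case.** Suppose the agent always lists one fixed clique. Then no check fails, so $V^*(s_0)=H$. Each register and each tape entry is determined by at most $\kappa$ seeds and a position. This policy therefore reaches only $n^{o(1)}\le n$ states.

Back up its actions at those states in reverse topological order. One such sweep multiplies $H-V(s_0)$ by at most $\gamma$. After $\lceil2S\ln S\rceil$ sweeps, this error is at most $1/S$.

One reverse topological sweep of all experiences now makes the error at most $1/S$ everywhere. The added states alone give $G\ge S^2/2$. The schedule has at most $n^2S\le S^{1+\delta}$ backups when $J$ is large.

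**No case.** Assume there is no $\kappa$-clique. Fix $U\subseteq\Sigma$ with $0\in U$ and $|U|\le K$. Call $(w,x)$ *confined* if all its intermediate values $y_i$ lie in $U$. Call a random pair $(W,X)$ *online* if each $W_i$ is uniform and independent of $(W_{<i},X_{\le i})$.

**Lemma A.1.** *For every online pair there is a function $\mathrm{Dec}$ such that*

$$\Pr\big[(W,X)\text{ is confined and }\mathrm{Dec}(W,F(W,X))\ne X\big]\le\kappa\epsilon .$$

*Proof.* Fix $i$. The input $(y_{i-1},X_i)$ is independent of $W_i$. List $U\times[n]$ as $z_1,z_2,\dots$ by nonincreasing probability $p_l$ of being this input. Decode a pair $(w_i,y_i)$ as the first $z_l$ with $\Gamma(z_l,w_i)=y_i$.

Let $e_l$ be the fraction of seeds for which $z_l$ is decoded incorrectly. The elements $z_1,\dots,z_m$ produce exactly $D\sum_{l\le m}(1-e_l)$ distinct pairs of seed and output. By expansion, this is at least $(1-\epsilon)Dm$. So $\sum_{l\le m}e_l\le\epsilon m$ for every $m$, and summation by parts gives $\sum_lp_le_l\le\epsilon$.

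Apply these decoders for $i=\kappa,\dots,1$ and take a union bound. $\square$

**Lemma A.2.** *Run an epoch without stopping, and continue after failed checks. For every strategy, with probability at least $\epsilon$, a check fails or a running register leaves $U$.*

*Proof.* By averaging, it suffices to treat deterministic strategies. Suppose the event has probability less than $\epsilon$, and call its complement *good*. With $\mathcal H$ denoting entropy in bits, put

$$\Phi_r=\mathcal H(X^r\mid W^r),\qquad q_r=\Pr[X^{r+1}\ne X^r],\qquad \tau=(1+4\kappa)\epsilon .$$

We show that changing the list increases $\Phi_r$. Fix $r$, and write $W,X$ for pass $r$ and $W',X'$ for pass $r+1$. The seeds $W'$ are independent of $(W,X)$.

Given $W'$, let $\tilde X$ have the conditional law of $X'$ and be independent of $W$. For each value of $W'$, both $(W,X)$ and $(W,\tilde X)$ are online, and so is their equal mixture. Apply Lemma A.1 to this mixture. Let $\mathcal E_{W'}$ be the set of confined pairs on which the resulting decoder errs. Each of $(W,X)$ and $(W,\tilde X)$ lies in $\mathcal E_{W'}$ with probability at most $2\kappa\epsilon$.

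On the good event, $(W,X)$ and $(W,X')$ are confined and have the same fingerprint. If also $(W,X)\notin\mathcal E_{W'}$, the decoder maps this fingerprint to $X$. This has two consequences.

First, $X$ is a function of $(W,W',X')$ except with probability at most $\tau$. Since $X$ has $\kappa b$ bits, Fano's inequality gives

$$\mathcal H(X\mid W,W',X')=O(\kappa^2/b^2).$$

Second, if in addition $X'\ne X$, then $(W,X')\in\mathcal E_{W'}$. This has probability at least $q_r-\epsilon-2\kappa\epsilon$. The laws of $(W,W',X')$ and $(W,W',\tilde X)$ are therefore at total variation distance at least $q_r-\tau$. Their relative entropy is $I(W;X'\mid W')$, so Pinsker's inequality gives

$$I(W;X'\mid W')\ge2(q_r-\tau)_+^2 .$$

Combining the two bounds,

$$\begin{aligned}\Phi_{r+1}&=I(W;X'\mid W')+\mathcal H(X'\mid W,W')\\&\ge I(W;X'\mid W')+\mathcal H(X\mid W,W')-\mathcal H(X\mid W,W',X')\\&\ge\Phi_r+2(q_r-\tau)_+^2-O(\kappa^2/b^2).\end{aligned}$$

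Any $\binom\kappa2$ consecutive passes test every pair. Since there is no clique, on the good event the list changes during these passes. Hence one of them has $q_r\ge\kappa^{-2}$, and so $2(q_r-\tau)^2\ge\kappa^{-4}$.

Summing over the epoch gives $\Phi_{b^2}\ge b^2/\kappa^6-O(\kappa^2)>\kappa b$. This is impossible for a list of $\kappa b$ bits. $\square$

Now restore stopping. The coins of unsuccessful stopping tests serve only as private randomness for the strategy. The epoch survives all tests with probability at least $1/2$. It outputs any specified register at any specified step with probability at least $1/(16N)$. So, under every strategy, the epoch fails or outputs a value outside $U$ with probability at least

$$\mu=\epsilon/(16N)=b^{-O(1)}.$$

Let $\mathcal L$ be any set of fewer than $T=K^J$ leaves. Call a tape of length $j$ *light* if it has fewer than $K^{J-j}$ extensions in $\mathcal L$. The empty tape is light, and a light complete tape is not in $\mathcal L$.

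For a light tape, fewer than $K$ next symbols produce a tape that is not light. Take $U$ to be these symbols together with $0$. The next epoch then fails or keeps the tape light with probability at least $\mu$. Consequently, under every strategy,

$$\Pr[\text{a play fails or ends outside }\mathcal L]\ge\mu^J. \tag{3}$$

Consider a window of fewer than $T$ consecutive backups that starts with $V\le\bar v$ everywhere. Let $\mathcal L$ be the set of leaves backed up in the window. Make all other leaves terminal, and let $u(s)$ be the optimal undiscounted return in this modified MDP. By (3),

$$0\le u\le L(1+\mu^{-J})\le n .$$

Throughout the window, $V\le\bar v+u$. Indeed, the leaves outside $\mathcal L$ do not change. At any other state, a backup writes at most $1+\bar v+\sum_{s'}P(s'|s,a)u(s')\le\bar v+u(s)$.

Each window thus raises $\max_sV(s)$ by at most $n$. Since $S/T=n^{5J+5}$, any schedule of at most $S^{2-\delta}$ backups ends with

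$$\max_sV(s)\le n\big(1+2S^{2-\delta}/T\big)\le n^{5J+7}S^{1-\delta}\le S^{1-\delta/2}$$

when $J$ is large. $\square$

### A.2 Proof of Theorem 4.1

**Part 1.** Only (1) changes in the proof of Theorem 3.1. In soft Q-learning,

$$e^{(V^B(s)-V(s))/\beta}=1+\sum_{a\in B}\big(e^{\mathrm{EVB}(s,a)/\beta}-1\big)\le\prod_{a\in B}e^{\mathrm{EVB}(s,a)/\beta}.$$

So $V^B(s)-V(s)\le\eta\min\{k,A\}$, and (2) holds with $C'_k$.

**Part 2.** Since $\mathrm{TD}\ge0$, the VER priority equals $\pi_{\rm new}\mathrm{TD}$. From $e^{-\mathrm{EVB}/\beta}=1-\pi_{\rm new}(1-e^{-\mathrm{TD}/\beta})$ we get

$$\frac{\pi_{\rm new}\mathrm{TD}}{1+\mathrm{TD}/\beta}\le\beta\pi_{\rm new}\big(1-e^{-\mathrm{TD}/\beta}\big)\le\mathrm{EVB}\le\pi_{\rm new}\mathrm{TD}.$$

The last inequality is the bound quoted in Section 4.1. Also $\mathrm{TD}\le\|Q^*-Q_0\|_\infty$. The backup chosen by VER therefore gains at least $\eta/(1+\|Q^*-Q_0\|_\infty/\beta)$, and the same recursion applies.

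**Part 3.** Let $\beta=1$, $p=1/k$ and $\gamma=1-p$. A state $s$ has one self-loop, with reward and initial entry $\ln(1-p)$. It also has $k$ terminating actions, each with reward $\ln(2p/k)$ and initial entry $\ln(p/k)$. Thus $V_0(s)=0$.

Add $k$ states that move to $s$ with reward $0$, and $t$ isolated states that terminate with reward $2/k^2$. Each has one action and initial entry $0$. The table is pessimistic.

Under both rules, the isolated states have priority $2/k^2$ and all other experiences have less. Hence $G_t=2t/k^2$.

For comparison, back up the $k$ terminating actions of $s$, and then back up the loop $k$ times. The quantity $x=e^{V(s)}-1$ stays in $[0,1]$. By concavity, $(1+x)^\gamma-1\ge(2^\gamma-1)x\ge(1-2p)x$. So each loop backup gives

$$x_{\rm new}=(1-p)\big((1+x)^\gamma-1\big)+p\ge(1-3p)x+p .$$

At the end $x\ge(1-e^{-3})/3$, so $V(s)>1/4$. Backing up the $k$ predecessors of $s$ gains at least $k\gamma/4\ge k/6$.

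**Part 4.** Start from zero. Take one state with $t+1$ terminating actions of reward $2$, and $k$ states with one terminating action of reward $1$. Greedy replay by $|\mathrm{TD}|$ spends its first $t$ backups at the first state, whose value can rise by only $2$. $\square$

### A.3 Proof of Theorem 4.2

Rescale so that $\beta=1$, and put $\Lambda=2+\ln k$. Fix the current table $Q$, with policy $\pi$. Let $\Delta$ be the largest increase of a single state value that $k$ backups from $Q$ can achieve, and put $\theta=\Delta/k$.

**Lemma A.3.** *In polynomially many operations one can find a nonempty schedule of at most $2k^2\Lambda$ backups whose value per backup, starting from $Q$, is at least $\theta/(720\Lambda^2)$.*

This gives the upper bound. By the first inequality of (2), the remaining gap to $\mathrm{OPT}_k$ is at most $k^2\theta$. If the schedule from the lemma has $\ell$ backups, it shrinks a positive gap by at least the factor $\exp(-\ell/(720k^2\Lambda^2))$. Repeat until $720k^2\Lambda^2\ln(1/\varepsilon)$ backups have been made. The last repetition overshoots by at most $2k^2\Lambda$.

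To prove the lemma, we compare both the best schedule and the blocks $\mathcal B(Y,m)$ with a linear recursion. Assume $\theta>0$, since otherwise any backup will do.

**A linear recursion.** Put

$$c(s,a)=\pi(a|s)\big(e^{\mathrm{TD}(s,a)}-1\big)=e^{\mathrm{EVB}(s,a)}-1 .$$

Let $R_m(s)$ be the sum of the $m$ largest numbers $c(s,\cdot)$. Write $P_{s,a}f=\gamma\sum_{s'}P(s'|s,a)f(s')$. For a set $X$ of states, define

$$f^{X,m}_t(s)=R_m(s)+\sum_r\pi(a_r|s)\,P_{s,a_r}f^{X,m}_{t-r}\qquad(s\in X,\ t\ge1),$$

and put $f^{X,m}_t(s)=0$ if $s\notin X$ or $t\le0$. The coefficients are nonnegative and sum to at most one. Induction on $t$ gives the following facts.

- **(a)** $f$ is nondecreasing in $t$ and $X$. Also $f^{X,m}_t\ge(m/h)f^{X,h}_t$ for $m\le h$, because $R_m\ge(m/h)R_h$.
- **(b)** $f^{X,m}_{t+t'}\le f^{X,m}_t+\|f^{X,m}_{t'}\|_\infty$ for $t'\ge0$.
- **(c)** If $Y\subseteq X$, $\lambda\ge0$ and $f^{X,m}_m\le\lambda$ outside $Y$, then $f^{Y,m}_t\ge f^{X,m}_t-\lambda$ for all $t\le m$.

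Unrolling the recursion writes $f^{X,m}_t(s)$ as a nonnegative combination of indicators that a path lies in $X$. Each indicator is supermodular in $X$, and hence so is $f^{X,m}_t(s)$.

**Lemma A.4.** *Suppose $0<\zeta\le1/e$ and $\zeta\|f^{Y,m}_m\|_\infty\le1$. Then $\mathcal B(Y,m)$ raises each $V(s)$ by at least $\zeta f^{Y,m}_m(s)$.*

*Proof.* Omit the superscripts. We show by induction that the increase $v$ after round $t$ is at least $\zeta f_t$. Fix $s\in Y$ and put $g_r=\zeta P_{s,a_r}f_{t-r}$.

If $r<t$, then $a_r$ was backed up after round $t-r$, so its entry has risen by at least $\mathrm{TD}+g_r$. If $r\ge t$, then $g_r=0$. Every action used in the first phase has risen by at least its TD error.

With $\bar g=\sum_r\pi(a_r|s)g_r$, Jensen's inequality gives

$$e^{v(s)}\ge\sum_r\pi(a_r|s)e^{g_r}+R_m(s)\ge e^{\bar g}+R_m(s)\ge e^{\bar g+\zeta R_m(s)} .$$

The last step holds because $\bar g+\zeta R_m(s)=\zeta f_t(s)\le1$ and the exponential has slope at most $e$ on $[0,1]$. $\square$

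**Lemma A.5.** *If $\theta>1$, some experience has $\mathrm{EVB}\ge\theta/2$. If $\theta\le1$, there are an integer $1\le h\le k$ with $\theta h\le2$, a state $s^*$, and a set $X_0$ of at most $h$ states such that $f^{X_0,h}_{4h}(s^*)\ge\theta h/12$.*

*Proof.* Take $k$ backups that attain $\Delta$. Let $v_i$ be the increase of $V$ after $i$ of them, and let $M_i=\max_sv_i(s)$. Choose $j\ge1$ maximizing $M_j-\theta j$. Since $M_k-\theta k=M_0=0$,

$$M_i\le M_j-\theta(j-i)\qquad(0\le i\le j). \tag{4}$$

Put $u_i=e^{v_i-M_j}$, and choose $s^*$ with $u_j(s^*)=1$.

Fix $i\le j$ and a state $s$. If action $a$ was last backed up at time $i_a\le i$, put $g_a=\exp(P_{s,a}v_{i_a-1}-M_j)$. If it has not been backed up, put $g_a=e^{-M_j}$. Then

$$u_i(s)=\sum_a\pi(a|s)g_a+\sum_{a\text{ backed up}}c(s,a)g_a . \tag{5}$$

By (4), every $g_a$ is at most $e^{-\theta}$. For a backed-up action, $g_a\le e^{-\theta(j-i_a+1)}$, and the integers $j-i_a+1$ are distinct.

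Suppose $\theta>1$. At $i=j$ and $s=s^*$, equation (5) gives $1\le e^{-\theta}+c_{\max}/(e^\theta-1)$, where $c_{\max}=\max c(s,a)$. Hence $1+c_{\max}\ge e^\theta-1\ge e^{\theta/2}$, as claimed.

Now suppose $\theta\le1$, and let $h=\min\{j,\lceil1/\theta\rceil\}$. The second sum in (5) is at most $2R_h(s)$. If $h=j$, this holds because it has at most $h$ terms. Otherwise, group the integers $j-i_a+1$ into intervals of length $h$ and use $\sum_{q\ge0}e^{-q}<2$.

Let $X_0$ be the set of states backed up at times $j-h+1,\dots,j$. Put

$$\underline u=e^{M_{j-h}-M_j},\qquad x_t=(u_{j-h+t}-\underline u)_+\quad(0\le t\le h).$$

Then $x_0=0$, and $x_t$ vanishes outside $X_0$. The largest of all these numbers is

$$x^*=x_h(s^*)\ge1-e^{-\theta h}\ge\theta h/3 .$$

At state $s$ and time $i=j-h+t$, call an action *live* if $i_a>j-h$, and call all others *dead*. The ages $\ell_a=i-i_a+1$ of the live actions are distinct integers in $[1,t]$. A dead action has $g_a\le\underline u$. For a live action, Jensen's inequality and $e^{-M_j}\le\underline u$ give $g_a\le\underline u+P_{s,a}x_{t-\ell_a}$. Therefore

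$$x_t(s)\le2R_h(s)+\sum_{a\text{ live}}\pi(a|s)P_{s,a}x_{t-\ell_a}. \tag{6}$$

It remains to replace ages by policy ranks $r_a$. We claim that

$$\sum_{a\text{ live}}\pi(a|s)(r_a-\ell_a)\le h\sum_{a\text{ dead}}\pi(a|s). \tag{7}$$

Write $r_a$ as the rank of $a$ among live actions plus the number of dead actions ranked before it. By rearrangement, the first part has weighted sum at most that of the ages. In the second part, each pair of a live action $a$ and an earlier dead action $a'$ contributes $\pi(a|s)\le\pi(a'|s)$. There are at most $h$ live actions, which proves (7).

Put $\lambda=x^*/(4h)$. We show by induction on $t$ that, for all integers $z\ge0$,

$$x_t(s)\le2f^{X_0,h}_{4h-z}(s)+\lambda(z+t+h). \tag{8}$$

This is immediate if $t=0$, $s\notin X_0$ or $z\ge4h$. Otherwise, insert (8) at $(t-\ell_a,\,z+r_a)$ into (6). The terms involving $R_h$ and $f$ sum to at most $2f^{X_0,h}_{4h-z}(s)$. By (7), the remaining terms sum to at most

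$$\lambda\sum_{a\text{ live}}\pi(a|s)(z+t+h+r_a-\ell_a)\le\lambda(z+t+h).$$

This proves (8). Taking $t=h$, $z=0$ and $s=s^*$ gives $f^{X_0,h}_{4h}(s^*)\ge x^*/4\ge\theta h/12$. $\square$

**Proof of Lemma A.3.** The scheduler builds a list of candidates, beginning with all single backups. For each $h\le k$ and each state $s^*$, it finds a set $X$ maximizing

$$f^{X,h}_{4h}(s^*)\big/(h+|X|).$$

The numerator is supermodular and can be evaluated by its recursion. The iteration of Dinkelbach (1967) therefore reduces this problem to submodular minimizations. There are $O(S)$ of them, because the denominator strictly decreases until the last iteration. Each takes polynomially many evaluations and arithmetic operations (Schrijver, 2000).

Put $n=|X|$ and $m=\lceil h^2/(h+n)\rceil\le h$. If $m\ge2$, sort the values of $f^{X,m}_m$ on $X$ as $\phi_1\ge\dots\ge\phi_n$. Add the candidates $\mathcal B(Y_i,m)$ for $i=1,\dots,n$, where $Y_i$ consists of the first $i$ states. In this case $n<h^2$ and $nm\le2h^2$, so each candidate has at most $2k^2\Lambda$ backups.

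The scheduler simulates all candidates and returns the one with the highest value per backup. It does not need to know $\theta$.

If $\theta>1$, a single backup suffices by Lemma A.5. Otherwise consider the $h$ and $s^*$ of that lemma. Comparison with $X_0$ shows that the maximizing set satisfies $f^{X,h}_{4h}(s^*)\ge\theta(h+n)/24$. By (a), (b) and $\lceil4h/m\rceil\le5h/m$,

$$\|f^{X,m}_m\|_\infty\ge\frac mh\cdot\frac m{5h}\cdot\frac{\theta(h+n)}{24}\ge\frac{\theta m}{120}.$$

If $m=1$, this says $c_{\max}\ge\theta/120$, so a single backup gains at least $\theta/240$.

If $m\ge2$, put $\phi_{n+1}=0$ and $D_i=\sum_{l\le i}(\phi_l-\phi_{i+1})$. Summation by parts gives

$$\phi_1=\frac{D_n}n+\sum_{i<n}\frac{D_i}{i(i+1)}\le(1+\ln n)\max_i\frac{D_i}i .$$

Since $n<k^2$, some $i$ has $D_i\ge i\phi_1/(2\Lambda)$.

Let $\zeta=1/\max\{e,\phi_1\}$. Since $\phi_1\ge\theta m/120$ and $\theta m\le2$, we have $\zeta\phi_1\ge\theta m/360$. By (c) and Lemma A.4, the block $\mathcal B(Y_i,m)$ gains at least

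$$\zeta D_i\ge\frac{i\theta m}{720\Lambda}.$$

It has at most $im\Lambda$ backups, which proves the lemma. $\square$

**Hardness.** Use the instances of Theorem 3.2 with $\beta=1/S$. With at most two actions, a soft maximum exceeds the maximum by at most $\beta\ln2$. Induction along any schedule gives

$$0\le V^{\rm soft}-V^{\rm hard}\le H\beta\ln2<1 .$$

The values of a schedule in the two models therefore differ by at most $S$, and the proof of part 1 of Corollary 3.3 applies unchanged. Rescaling the rewards gives the same conclusion at any fixed temperature. $\square$
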